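# Control-Oriented Identification with Infinite Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth system, the excess cost of a controller learned from $N$ experiments is governed by the model-task Hessian and the Fisher information. We ask what happens when the unknown parameters locate singularities of the dynamics, so that both matrices are infinite. This occurs for dry friction, and also in the benchmark that Lee, Ziemann, Pappas and Matni use to illustrate the smooth theory. For every type of bounded homogeneous singularity with infinite Fisher information, we show that the excess cost remains of order $1/N$, and we find the best constant for each exploration policy. The benchmark lies exactly on a boundary. At its level of roughness, two-stage exploration followed by certainty equivalence is optimal among all adaptive learners. For rougher singularities, certainty equivalence is strictly suboptimal, sometimes by an arbitrarily large factor. Two-stage exploration is then optimal if and only if the singularities do not compete for data.

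## 1 Introduction

A model learned for control needs to be accurate only where its errors are expensive. Recent work makes this precise. After $N$ episodes with exploration policy $\pi$, the excess control cost scales as $\operatorname{tr}(\mathcal H\,(\mathsf{FI}^\pi)^{-1})/N$, where $\mathcal H$ is the model-task Hessian and $\mathsf{FI}^\pi$ is the Fisher information [1, 2, 3]. Lee et al. [1] prove such a bound for smooth dynamics that are nonlinear in the parameters. Their algorithm, ALCOI, fits a coarse model, uses it to design an experiment, and returns a certainty equivalent controller.

Their illustrative example is the planar system
$$X_{t+1}=X_t+U_t+\sum_{i=1}^4\psi(X_t-\phi_i)+W_t,\qquad \psi(x)=5\frac{x}{|x|}e^{-|x|^2}, \tag{1}$$
with unknown centers $\phi_i$. The same kernel is used in [4]. Near the origin the Jacobian of $\psi$ has size $1/|x|$, which is not square integrable in the plane. Since the state has a positive density, *the Fisher information of (1) is infinite under every policy*. We will see that the model-task Hessian is infinite as well.

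The same divergence occurs for dry friction, power-law dampers and square-root flow laws when the point at which the law switches is unknown. What does $\operatorname{tr}(\mathcal H\,\mathsf{FI}^{-1})$ become for these systems, and is the usual pipeline still optimal?

### 1.1 Contribution

We answer both questions for singularities that are homogeneous of degree $\kappa\ge0$ in $k$ coordinates of the state. The Fisher information is infinite exactly when $\alpha=1/(2\kappa+k)$ is at least $1/2$. This $\alpha$ is the Łojasiewicz exponent in the sense of [1], which treats the range $(1/4,1/2]$.

**Theorem 1 (Main Result, Informal).** *The best excess cost attainable with a given exploration policy is asymptotically*
$$\frac1N\sum_{\text{singularities}}\frac{\text{importance of the singularity for control}}{\text{density of visits to the singularity}} .$$
*Except for jumps, this equals $\alpha\operatorname{tr}(\mathcal H\,\mathsf F^{-1})/N$, where $\mathcal H$ and $\mathsf F$ are renormalized versions of the two infinite matrices. The rest of the picture is as follows.*

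| Type | Example | $\alpha$ | Parameter error | Is certainty equivalence optimal for a given experiment? | Is two-stage design optimal? |
|---|---|---|---|---|---|
| critical | system (1); square root | $1/2$ | $(N\log N)^{-1/2}$ | yes | yes |
| cusp | $\operatorname{sign}(z)\lvert z\rvert^\kappa$, $0<\kappa<1/2$ | $1/(2\kappa+1)$ | $N^{-\alpha}$ | no | iff there is no trade-off |
| jump | $\operatorname{sign}(z)$ | $1$ | $N^{-1}$ | no | iff there is no trade-off |

The results are asymptotic, and the lower bounds are local minimax bounds.

### 1.2 Related Work

**Identification for control.** The guarantees of [1–4] and the recent LQG lower bound of [5] assume a finite Fisher information. Fujinami et al. [6] show that, for the linear quadratic regulator, averaging over models matches the asymptotic rate of certainty equivalence. In our setting averaging can be strictly better. Block et al. [7] use process noise to obtain prediction guarantees for piecewise affine systems. We know of no earlier sharp excess cost result for dynamics with unknown singular locations.

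**Nonregular estimation.** The parameter rates in the table and the limiting likelihood processes below are classical [8, 9, 10]. Our proof of posterior convergence follows the method of Ibragimov and Has'minskii [8]. The constant $\alpha$ comes from the differentiation behind the I-MMSE identity [11], and related moment identities appear in [12]. Our contribution is the reduction of control to these limit experiments and its consequences for synthesis and adaptive design.

Christensen et al. [13] show that plug-in decisions can be suboptimal for nonsmooth payoffs in regular models. Adaptive sampling improves the rate of change-point estimation when covariates can be placed exactly [14]. Here process noise prevents this.

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, and $\|v\|_A^2=v^\top Av$. Constants $c,C>0$ depend only on the problem data. Probability measures carry the 2-Wasserstein metric $W_2$. The translate of a measure $\nu$ by $-h$ is $\nu-h$.

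## 2 Problem Formulation

Write the state as $x=(z,y)\in\mathbb R^k\times\mathbb R^{d-k}$. If $d=k$, then $y$ and all integrals over it are omitted. For $t=1,\dots,T$, with $T\ge2$,
$$X_{t+1}=b(X_t)+G(X_t)U_t+g_\phi(Z_t)+W_t,\qquad g_\phi(z)=\sum_{i=1}^m\psi_i(z-\phi_i). \tag{2}$$
Here $X_1=0$ and the $W_t$ are independent $\mathcal N(0,\sigma^2I)$. Only $\phi\in\Phi=\Phi_1\times\dots\times\Phi_m$ is unknown. The $\Phi_i$ are disjoint closed cubes in $\mathbb R^k\setminus\{0\}$. Fix an interior point $\phi^\star$ of $\Phi$.

The cost of a policy is $\mathcal J(\pi,\phi)=\mathbf E^\phi_\pi[\sum_{t\le T}c_t(X_t,U_t)+c_{T+1}(X_{T+1})]$. Its excess cost $\mathcal E(\pi,\phi)$ is measured against the best measurable state feedback. A learner runs $N$ episodes, choosing each policy from a class $\Pi_{\exp}$ using all earlier data. It then returns a state feedback $\hat\pi$. Exploration policies may be randomized and history dependent.

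### 2.1 Certainty Equivalent and Averaged Control

Put $V^\phi_{T+1}=c_{T+1}$ and $\bar V_t^\phi(x)=\mathbf EV_t^\phi(x+W)$, and define
$$q_t^\phi(x,u,a)=c_t(x,u)+\bar V_{t+1}^\phi(b(x)+G(x)u+a),$$
$$Q_t^\phi(x,u)=q_t^\phi(x,u,g_\phi(z)),\qquad V_t^\phi(x)=\min_uQ_t^\phi(x,u).$$
Let $\mathsf u_t^\phi(x,a)$ minimize $q_t^\phi(x,\cdot,a)$. The optimal policy is $\pi_t^\phi(x)=\mathsf u_t^\phi(x,g_\phi(z))$. A learner is *certainty equivalent* if it returns $\pi^{\hat\phi}$ for some estimator $\hat\phi\in\Phi$.

For a probability measure $P$ on $\Phi$, called a belief, the *averaged policy* is
$$\pi_t^P(x)=\arg\min_u\int Q_t^\varphi(x,u)\,P(d\varphi).$$
This is the QMDP rule of [15]. For a point mass it is certainty equivalence.

### 2.2 Assumptions

**Assumption 1 (Singular dynamics).** There is $\kappa\ge0$ with $\beta:=2\kappa+k\le2$, and there are functions $\psi_i^0(z)=|z|^\kappa\omega_i(z/|z|)$, nonconstant on $z\neq0$, with $\omega_i\in C^2(S^{k-1};\mathbb R^d)$ and $\psi_i^0(0)=0$. Each $\psi_i$ is bounded and is Lipschitz on $\{|z|\ge1/2\}$. The difference $\psi_i-\psi_i^0$ is Lipschitz on $\{|z|\le1\}$.

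The condition $\beta\le2$ says that $|D\psi_i^0|^2$ is not integrable at the origin. Set $\alpha=1/\beta$. The singularities are *critical* if $\beta=2$, *cusps* if $1<\beta<2$, and *jumps* if $\beta=1$. Cusps and jumps have $k=1$.

**Assumption 2 (Regular control problem).** The maps $b,G$ are $C^1$ and the costs are $C^2$. For some $L,\mu>0$, all $\phi\in\Phi$, all $t$ and all arguments,
$$|b(x)|\le L(1+|x|),\qquad 0\le c_t\le L(1+|x|^2+|u|^2),$$
$$|G|,\ |\nabla_u^2c_t|,\ |\nabla^2\bar V_{t+1}^\phi|\le L,\qquad \nabla_u^2q_t^\phi\succeq\mu I .$$

Section 5 verifies this for (1). It also holds for underactuated systems with any $b,G$ as above, smooth state costs in $[0,1]$, and an input cost $\lambda|u|^2$ with $2\lambda>(T+1)\sup|G|^2/\sigma^2$. Indeed, $0\le V_t\le T+1$ gives $|\nabla^2\bar V_t|\le(T+1)/\sigma^2$.

**Assumption 3 (Exploration class).** $\Pi_{\exp}$ is closed under mixtures, and $\mathbf E_\pi|U_1|^2\le L$ for all $\pi\in\Pi_{\exp}$.

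No identifiability assumption is needed. By Lemma A.1, the prediction error of every exploration policy is comparable to $\ell(|\phi-\phi^\star|)$, where
$$\ell(r)=r^\beta\quad(\beta<2),\qquad \ell(r)=r^2\log(e+1/r)\quad(\beta=2).$$
Define $r_N$ by $N\ell(r_N)=1$. The *local risk* of a learner is
$$\mathcal R=\sup_{R>0}\ \liminf_{N\to\infty}\ \sup_{|\phi-\phi^\star|\le Rr_N}N\,\mathbf E^\phi\,\mathcal E(\hat\pi,\phi).$$

## 3 Proposed Algorithm and Main Result

The quantities below depend on $\phi$. They are evaluated at $\phi^\star$ unless stated otherwise.

**Exposure.** For $t\ge2$, the law of $X_t$ is a mixture of Gaussians with covariance $\sigma^2I$. Its density is therefore bounded and Lipschitz, uniformly over policies. The *exposure* $\rho_i^\pi$ is the sum over $t=2,\dots,T$ of the density of $Z_t$ at $\phi_i$. Assumption 3 gives $c\le\rho_i^\pi\le C$ on $\Pi_{\exp}$. Let $p_t$ be the density of $X_t$ under the optimal policy. For a unit vector $e$, let $a_i(e)=\lim_{s\downarrow0}g_\phi(\phi_i+se)$.

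**Critical singularities and cusps.** For a positive semidefinite matrix function $A$ on the sphere, constant if $\beta<2$, put
$$M_i[A]=\begin{cases}\displaystyle\int_{S^{k-1}}D\psi_i^0(e)^\top A(e)\,D\psi_i^0(e)\,de,&\beta=2,\\[2mm] \displaystyle\int_{\mathbb R}\|\psi_i^0(z-1)-\psi_i^0(z)\|_A^2\,dz,&\beta<2.\end{cases}$$
The sphere $S^0$ carries counting measure. Since $\psi_i^0$ is nonconstant, $M_i[I]\succ0$. Let $K_t=D_a\mathsf u_t$ and $\Gamma_t(x,a)=K_t^\top(\nabla_u^2q_t)K_t$, with the Hessian taken at $u=\mathsf u_t(x,a)$. Set
$$\bar\Gamma_i(e)=\sum_{t=2}^T\int\Gamma_t((\phi_i,y),a_i(e))\,p_t(\phi_i,y)\,dy .$$
The renormalized Hessian, the renormalized information and the weight of singularity $i$ are
$$\mathcal H_i=M_i[\bar\Gamma_i],\qquad \mathsf F_i^\pi=\rho_i^\pi M_i[I]/\sigma^2,\qquad w_i=\alpha\sigma^2\operatorname{tr}(\mathcal H_iM_i[I]^{-1}).$$
With $D_i(v)=\frac12|v|^{\beta-2}v^\top\mathcal H_iv$, define the loss of a measure $\nu$ on $\mathbb R^k$ by
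$$\mathcal L_i(\nu)=\int D_i\,d\nu-\frac12\iint D_i(v-v')\,\nu(dv)\,\nu(dv'). \tag{3}$$

**Jumps.** For $x=(\phi_i,y)$, let $q_t^\pm(x,u)=q_t(x,u,a_i(\pm1))-\min_{u'}q_t(x,u',a_i(\pm1))$. For $F\in[0,1]$, let $u_{t,F}(x)$ minimize $Fq_t^++(1-F)q_t^-$. Put
$$\lambda_i^\pm(F)=\sum_{t=2}^T\int q_t^\pm(x,u_{t,F}(x))\,p_t(x)\,dy,\qquad \lambda_i(F)=F\lambda_i^+(F)+(1-F)\lambda_i^-(F).$$
If $F_\nu$ is the distribution function of $\nu$, define
$$\mathcal L_i(\nu)=\int\lambda_i^{\operatorname{sign}v}(F_\nu(v))\,dv,\qquad D_i(v)=\mathcal L_i(\delta_v). \tag{4}$$
Let $\varsigma_i=|\omega_i(1)-\omega_i(-1)|/\sigma$. Let $\Sigma_+,\Sigma_-$ be independent copies of $\sum_{n\ge0}\tau_ne^{S_n}$. Here the $\tau_n$ are independent standard exponentials, and $S_n$ is an independent random walk from $0$ with $\mathcal N(-\varsigma_i^2/2,\varsigma_i^2)$ steps. The weight is
$$w_i=\mathbf E\Big[(\Sigma_++\Sigma_-)\,\lambda_i\Big(\frac{\Sigma_-}{\Sigma_++\Sigma_-}\Big)\Big].$$
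It is finite, because $\lambda_i(F)\le C\min(F,1-F)$, $\min(\Sigma_+,\Sigma_-)\le(\Sigma_+\Sigma_-)^{1/2}$, and
$$\mathbf E\,\Sigma_\pm^{3/4}\le\sum_{n\ge0}e^{-3n\varsigma_i^2/32}. \tag{5}$$

In all cases, set $\mathcal L(\nu)=\sum_i\mathcal L_i(\nu_i)$ for a measure $\nu$ on $(\mathbb R^k)^m$ with marginals $\nu_i$.

Let the true parameter be $\phi^N$, where $\phi^N\to\phi^\star$. The *local version* of a belief $P$ is the law of $(\varphi-\phi^N)/r_N$ under $P$. The following lemma replaces the quadratic expansion of the cost in [1, 3].

**Lemma 1 (Cost of a belief).** *Let beliefs $P_N$ have local versions $\nu_N$. Then*
$$N\mathcal E(\pi^{P_N},\phi^N)\le C\int(1+|h|^2)\,d\nu_N.$$
*If $\nu_N\to\nu$ in $W_2$, then $N\mathcal E(\pi^{P_N},\phi^N)\to\mathcal L(\nu)$.*

Taking point masses shows that a parameter error of size $r$ costs order $\ell(r)\gg r^2$, unless the singularity is irrelevant to the task. The ordinary model-task Hessian is thus infinite.

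For $\beta=2$, the loss (3) depends only on the mean of the belief. For cusps it is a multiple of the energy score [16], which depends on the whole distribution. This is why a point estimate ceases to suffice.

**Theorem 2 (Identification).** *Collect between $N/3$ and $N$ episodes with policies fixed in advance. Suppose that the sum of their exposure vectors, divided by $N$, tends to $s$. Let $\nu_N$ be the local version of the posterior under the uniform prior on $\Phi$. Then $\limsup_N\mathbf E\int|h|^4d\nu_N<\infty$, and $\nu_N$ converges in distribution in $W_2$ to a product of independent random measures $\nu_i$ with*
$$\mathbf E\,\mathcal L_i(\nu_i)=w_i/s_i .$$

These results suggest the design criterion $\mathcal C(\pi)=\sum_iw_i/\rho_i^\pi$. Except for jumps,
$$\mathcal C(\pi)=\alpha\sum_i\operatorname{tr}\big(\mathcal H_i(\mathsf F_i^\pi)^{-1}\big).$$

**Algorithm 1 (Exposure design with averaged control).**

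1. Play any fixed policy in $\Pi_{\exp}$ for $\lceil\sqrt N\rceil$ episodes. Let $\hat\phi^-$ be the posterior mean, rounded to a finite $1/N$-net of $\Phi$.
2. Choose $\pi_{\exp}$ that minimizes $\mathcal C$, evaluated at $\hat\phi^-$, to within $1/N$.
3. Play $\pi_{\exp}$ for the remaining episodes. Let $P$ be the posterior from these episodes.
4. Return $\pi^P$.

Both posteriors use the uniform prior. Define
$$\mathcal C^\star=\inf_{\pi\in\Pi_{\exp}}\mathcal C(\pi),\qquad \bar\rho_i=\sup_{\pi\in\Pi_{\exp}}\rho_i^\pi,\qquad \underline{\mathcal C}=\sum_i\frac{w_i}{\bar\rho_i}.$$
Mixing $m$ policies shows that $\mathcal C^\star/m\le\underline{\mathcal C}\le\mathcal C^\star$. We say there is *no trade-off* if $\underline{\mathcal C}=\mathcal C^\star$. This holds, for example, if $m=1$ or if $\Pi_{\exp}$ is a single policy.

**Theorem 3 (Main Result).** *Let Assumptions 1–3 hold.*

*(a) Algorithm 1 satisfies $N\,\mathbf E\,\mathcal E(\hat\pi,\phi^N)\to\mathcal C^\star$ for every sequence $\phi^N\to\phi^\star$. Every learner has $\mathcal R\ge\underline{\mathcal C}$.*

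*(b) If $\alpha=1/2$, every learner has $\mathcal R\ge\mathcal C^\star$. The limit in (a) is unchanged if Algorithm 1 returns the certainty equivalent policy at the mean of $P$.*

*(c) If $\alpha>1/2$, some learner has $\mathcal R<\mathcal C^\star$ if and only if there is a trade-off. Changing the exploration policy once, halfway through, suffices.*

*(d) If $\alpha>1/2$ and all $w_i>0$, there are constants $w_i^{\rm CE}>w_i$, independent of $\Pi_{\exp}$, such that every certainty equivalent learner has $\mathcal R\ge\sum_iw_i^{\rm CE}/\bar\rho_i$.*

Taking $\Pi_{\exp}=\{\pi\}$ shows that $\mathcal C(\pi)$ is the exact optimal constant for a given exploration policy. Under the conditions of (d), no choice of estimator lets certainty equivalence attain it.

## 4 Proof Sketch

The complete proofs are in the appendices. They have three steps.

1. **Control sees only the local error.** Moving a singularity by $r$ changes the drift by $O(r)$ in $L^1$, but by $\sqrt{\ell(r)}\gg r$ in $L^2$. Because of the noise, the value functions $\bar V_t$ feel only the $L^1$ change. The leading cost therefore comes from wrong inputs near the singularity, which gives Lemma 1.
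2. **Identification sees only the exposure.** The likelihood ratio is governed by the same $L^2$ change. Its limit depends on the exploration policy only through $\rho^\pi$, which gives Theorem 2.
3. **The posterior width is deterministic only in the critical case.** There the limiting posterior is Gaussian, with a covariance fixed by the total exposure, so further adaptation cannot help. For $\alpha>1/2$, a posterior can be arbitrarily narrow with positive probability. On that event the learner gains by redirecting its remaining episodes to another singularity.

## 5 Examples

**The benchmark.** In (1), the stage and terminal costs are $|x-x_g|^2$ with $x_g=(5.5,0)$. Also $\sigma=1$, the centers are $(\pm5,0)$ and $(0,\pm5)$, and the exploration energy is bounded. Take the $\Phi_i$ to be unit squares around the centers.

The optimal input is $x_g-x-g_\phi(x)$, and $\bar V_t(x)=|x-x_g|^2+\text{const}$. All assumptions hold, with $k=2$, $\kappa=0$ and $\Gamma_t=2I$. Hence $\mathcal H_i=2\rho_i^{\rm opt}M_i[I]$, where
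$$\rho_i^{\rm opt}=\frac{T-1}{2\pi}\,e^{-|\phi_i^\star-x_g|^2/2}$$
is the exposure of the optimal controller. The matrix $M_i[I]$ cancels. By Theorem 3(a,b), the optimal excess cost over all adaptive learners is
$$\frac{2+o(1)}{N}\ \inf_{\pi\in\Pi_{\exp}}\ \sum_{i=1}^4\frac{\rho_i^{\rm opt}}{\rho_i^\pi}.$$
The center $(5,0)$ has at least $e^{27.5}$ times the weight of any other. This agrees with the concentration of exploration at that center described in [1].

**A relay.** Let $X_{t+1}=U_t+\operatorname{sign}(X_t-\phi)+W_t$. Use the same even state cost $c\ge0$ at every stage, with $c''$ bounded above and away from zero, and let $\bar c(x)=\mathbf Ec(x+W)$. Then $\lambda_0:=\lambda^+(0)=\lambda^-(1)=\rho^{\rm opt}(\bar c(2)-\bar c(0))$. Identity (A.6) below gives $w^{\rm CE}=\lambda_0\,\mathbf E\min(\Sigma_+,\Sigma_-)$.

For $c(x)=x^2$, the averaged policy is the smoothed switch $1-2P(\varphi<x)$, and $\lambda(F)=\lambda_0F(1-F)$. Thus
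$$\frac{w^{\rm CE}}{w}=\frac{\mathbf E\min(\Sigma_+,\Sigma_-)}{\mathbf E[\Sigma_+\Sigma_-/(\Sigma_++\Sigma_-)]}\longrightarrow\frac{1/2}{1/3}=\frac32\qquad(\sigma\to0).$$
Here $\Sigma_\pm$ tend to standard exponentials, and (5) gives uniform integrability.

For other costs the ratio is unbounded. The input $u=0$ shows that $\lambda(F)\le\epsilon\lambda_0$, where $\epsilon=(\bar c(1)-\bar c(0))/(\bar c(2)-\bar c(0))$. So for fixed $\sigma$,
$$w/\lambda_0\le\mathbf E\min\{\epsilon(\Sigma_++\Sigma_-),\Sigma_+,\Sigma_-\}\to0\qquad(\epsilon\to0).$$
Take $c(x)=\cosh(\gamma x)$, with its second derivative capped at a sufficiently high level. Then $\epsilon$ is arbitrarily close to $(\cosh\gamma-1)/(\cosh2\gamma-1)$, which tends to zero as $\gamma\to\infty$.

## 6 Conclusions

When the unknown parameters locate singularities, the sensitivity of the cost and the information in the data diverge together. Their ratio is finite and yields a design criterion that depends only on occupation densities. The usual two-stage, certainty equivalent pipeline remains optimal for critical singularities and can fail for all rougher ones.

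When $\alpha>1/2$ and there is a trade-off, we place the optimal adaptive constant in $[\underline{\mathcal C},\mathcal C^\star)$ but do not determine it. We also give no burn-in bound. In the critical case the neglected terms are smaller only by logarithmic factors, so convergence may be slow. Joint estimation of locations and smooth parameters is a natural next step.

## Appendix A. System Identification Results

### A.1 Increments of the Drift

Write $\Delta_h=g_{\phi^N+r_Nh}-g_{\phi^N}$. Since $\ell(r)/r$ is nondecreasing and $\ell(r)/r^2$ decreases from infinity,
$$Nr_N^2\to0,\qquad \min(t,t^2)\le N\ell(r_Nt)\le\max(t,t^2). \tag{A.1}$$
Call a nonnegative scalar or matrix function on $\mathbb R^k$ *admissible* if its supremum and $L^1$ norms are at most a constant. In the next lemma, $\phi^N$ may converge to any point of $\Phi$. There and in Lemma 1, $N$ need not be an integer.

**Lemma A.1.**

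*(a) For admissible scalar $A$ and $\phi,\phi'\in\Phi$,*
$$\int|g_\phi-g_{\phi'}|A\le C|\phi-\phi'|,\qquad \int|g_\phi-g_{\phi'}|^2A\le C\ell(|\phi-\phi'|).$$
*Also $|g_\phi(0)-g_{\phi'}(0)|\le C|\phi-\phi'|$.*

*(b) Except for jumps, the set $\{z:\sup_{|h|\le R}|\Delta_h(z)|>\eta\}$ has measure $o(1/N)$ for all $R,\eta>0$.*

*(c) Let $A_N$ be admissible. Suppose $A_N(\phi_i^N+se)\to A_i(e)$ uniformly in $e$ as $N\to\infty$ and $s\downarrow0$, with $A_i$ constant if $\beta<2$. Then, uniformly for bounded $h,h'$ and with $v=h-h'$,*
$$N\int\|\Delta_h-\Delta_{h'}\|_{A_N}^2\to\sum_i|v_i|^{\beta-2}v_i^\top M_i[A_i]v_i .$$

*(d) If $\beta=2$, there are matrices $\Xi_N(z)$ with $\int|\Delta_h-\Xi_Nh|^2A=O(r_N^2)$, uniformly over bounded $h$ and admissible $A$.*

*(e) If a ball $B$ contains all $\Phi_i$ in its interior, then $\int_B|g_\phi-g_{\phi'}|^2\ge c\,\ell(|\phi-\phi'|)$ on $\Phi\times\Phi$.*

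*Proof.* For bounded $v$,
$$|\psi_i(z-v)-\psi_i(z)|\le C|v|\big(1+(|z|+|v|)^{\kappa-1}\big).$$
For $|z|\ge2|v|$ this follows by integrating the derivative, and otherwise it follows from $|\psi_i^0(z)|\le C|z|^\kappa$. This bound gives (a), except for the $L^1$ estimate for jumps. That estimate holds because $\psi_i$ is then a step function plus a Lipschitz function.

The set in (b) is eventually empty if $\kappa>0$. If $k=2$, it has measure $O(r_N^2)$.

For (c) and (d), take disjoint balls of small radius $\epsilon$ around the $\phi_i^N$. Outside them $\Delta_h=O(r_N)$. Inside the $i$th ball,
$$\Delta_h(\phi_i^N+z)=\psi_i^0(z-r_Nh_i)-\psi_i^0(z)+O(r_N).$$
The $O(r_N)$ terms are negligible by (A.1). By (a), the error from replacing $A_N$ with $A_i(z/|z|)$ vanishes as $N\to\infty$ and then $\epsilon\to0$. If $\beta<2$, rescaling $z$ by $r_N$ gives (c).

If $\beta=2$, compare the increment of $\psi_i^0$ with $-r_ND\psi_i^0(z)h_i\,1\{r_N\le|z|\le\epsilon\}$. Choose $R\ge1+2|h|$. On $|z|\le Rr_N$, both have squared integral $O(r_N^2)$. On the rest of the ball their difference is $O(r_N^2|z|^{\kappa-2})$, whose squared integral is also $O(r_N^2)$. This proves (d). Polar coordinates and $Nr_N^2\log(\epsilon/r_N)\to1$ then give (c).

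If (e) fails, there are convergent pairs along which the ratio of the two sides tends to zero. Equal limits contradict (c), applied at the scale $|\phi-\phi'|$. Distinct limits would give two drifts that agree almost everywhere on $B$. This is impossible, because the $\phi_i$ are exactly the points near which $g_\phi$ has no Lipschitz version. ∎

### A.2 The Likelihood Ratio

For the lower bounds we allow extra observations. A *probe* of singularity $j$ is a pair $(Z,g_\phi(Z)+W)$, where $Z$ has a fixed bounded Lipschitz density that is positive at $\phi_j^\star$ and zero at the other $\phi_i^\star$. Its exposure vector lists the values of this density at the $\phi_i$. A *round* is an episode or a probe.

Consider at most $CN$ adaptively chosen rounds under $\phi^N$. Let $s^N$ be the sum of their exposure vectors divided by $N$. The likelihood ratio of $\phi^N+r_Nh$ to $\phi^N$ is given by
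$$\log\mathsf L_N(h)=\frac1{\sigma^2}\sum\Big(\langle\Delta_h(Z),W\rangle-\tfrac12|\Delta_h(Z)|^2\Big),$$
where the sum runs over all observed transitions and probes.

**Lemma A.2.** *For bounded $h$, the moments $\mathbf E\mathsf L_N(h)^2$ and $\mathbf E\mathsf L_N(h)^{-1}$ are uniformly bounded. In the setting of Theorem 2, for parameters in $\Phi$,*
$$\mathbf E\mathsf L_N(h)^{1/2}\le e^{-c|h|}\quad(|h|\ge1),\qquad \mathbf E|\mathsf L_N(h)^{1/2}-\mathsf L_N(h')^{1/2}|^2\le C|h-h'|. \tag{A.2}$$

*Proof.* For a single round, completing the square shows that the $p$th moment of the likelihood ratio is
$$\tilde{\mathbf E}\exp\Big(\frac{p(p-1)}{2\sigma^2}\sum_t|\Delta_h(Z_t)|^2\Big),$$
where $\tilde{\mathbf E}$ refers to the drift $g_{\phi^N}+p\Delta_h$. The exponent is bounded. By Lemma A.1(a), the moment is $1+O(\ell(r_N|h|))$ for $p\in\{-1,\frac12,2\}$.

In an episode, the density of $Z_2$ is bounded below on $B$ by Assumption 3. So Lemma A.1(e) bounds the moment for $p=\frac12$ by $1-c\,\ell(r_N|h|)$. Multiply over rounds and use (A.1). For the last claim, apply the estimate for $p=\frac12$ with base point $\phi^N+r_Nh'$, and note that the left side never exceeds $2$. ∎

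For $s\in(0,\infty)^m$, put $\mathsf F_i=s_iM_i[I]/\sigma^2$ and $\mathsf F(s)=\operatorname{diag}(\mathsf F_i)$. Define $\mathsf L(h)=\prod_i\mathsf L_i(h_i)$ with the following independent factors.

- **Critical:** $\log\mathsf L_i(v)=v^\top S_i-\frac12v^\top\mathsf F_iv$, with $S_i\sim\mathcal N(0,\mathsf F_i)$.
- **Cusp:** $\log\mathsf L_i(v)=\sqrt{\mathsf F_i}\,\mathsf B(v)-\frac12\mathsf F_i|v|^\beta$. Here $\mathsf B$ is fractional Brownian motion with covariance $\mathsf R(v,v')=\frac12(|v|^\beta+|v'|^\beta-|v-v'|^\beta)$.
- **Jump:** $\log\mathsf L_i(v)$ is the sum of independent $\mathcal N(-\varsigma_i^2/2,\varsigma_i^2)$ marks over the points between $0$ and $v$ of a Poisson process of rate $s_i$.

**Lemma A.3.** *If $s^N\to s$ in probability, the finite-dimensional distributions of $\mathsf L_N$ converge to those of $\mathsf L$. If $\beta=2$, then even without this hypothesis there are tight vectors $S^N$ with*
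$$\log\mathsf L_N(h)=h^\top S^N-\tfrac12h^\top\mathsf F(s^N)h+o_P(1). \tag{A.3}$$

*Proof.* Fix finitely many points $h^l$ and real numbers $\theta_l$. Condition on the earlier rounds, and let $\xi_t$ be the contribution of step $t$ of the current episode to $\sum_l\theta_l\log\mathsf L_N(h^l)$. Given the history up to $U_t$, the mean of $e^{\mathrm i\xi_t}$ is $e^{-\Theta(Z_t)}$, where
$$\Theta=\frac1{2\sigma^2}\Big(\Big|\sum_l\theta_l\Delta_{h^l}\Big|^2+\mathrm i\sum_l\theta_l|\Delta_{h^l}|^2\Big).$$
Telescoping gives
$$\mathbf Ee^{\mathrm i\sum_t\xi_t}-1=\sum_t\mathbf E\big[e^{\mathrm i\sum_{t'<t}\xi_{t'}}(e^{-\Theta(Z_t)}-1)\big].$$

We may replace the first exponential inside the brackets by $1$. Indeed, $|\xi_{t'}|\le C(1+|W_{t'}|)\max_l|\Delta_{h^l}(Z_{t'})|$. For $t>t'$, Lemma A.1(a) bounds the mean of $(1+|W_{t'}|)|\Theta(Z_t)|$, given the history up to $U_{t'}$, by $O(1/N)$. The replacement therefore costs $O(N^{-3/2})$. The term $t=1$ is $O(r_N^2)$.

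Hence the conditional characteristic function of the round is $1-\int(1-e^{-\Theta})A+o(1/N)$, where $A$ is the sum of the densities of $Z_2,\dots,Z_T$. For a probe this is immediate, with $A$ its density. These functions $A$ are uniformly Lipschitz. Uniformly over them,
$$N\int(1-e^{-\Theta})A=\sum_iA(\phi_i^N)\Psi_i+o(1),$$
where $e^{-s_i\Psi_i}=\mathbf E\exp(\mathrm i\sum_l\theta_l\log\mathsf L_i(h_i^l))$. We check this in the two cases.

- Except for jumps, Lemma A.1(a,b) gives $N\int|\Delta_h|^4A\to0$. We may thus replace $1-e^{-\Theta}$ by $\Theta$, and then apply Lemma A.1(c) and polarization.
- For jumps, substitute $z=\phi_i^N+v/N$. Then $\Theta\to\frac12\varsigma_i^2(\vartheta^2+\mathrm i\vartheta)$, where $\vartheta(v)=\sum_l\theta_l1\{v\text{ is between }0\text{ and }h_i^l\}$. This gives the compound Poisson exponent. Outside these bounded windows $\Theta=O(N^{-2})$.

Divide $\exp(\mathrm i\sum_l\theta_l\log\mathsf L_N(h^l))$ by the product of the conditional characteristic functions of all rounds. The quotient has mean one. The product is bounded away from zero and converges in probability to $e^{-\sum_is_i\Psi_i}$. This proves the first claim.

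For (A.3), take $S^N=\sigma^{-2}\sum\Xi_N(Z)^\top W$, omitting the steps $t=1$. Its second moment is bounded. By Lemma A.1(a,d), the remaining martingale has variance $O(Nr_N^2)$. The quadratic term differs from the sum of its conditional means over rounds by a martingale of variance $o(1)$, by the fourth moment estimate above. Lemma A.1(c) evaluates those means. ∎

### A.3 Proof of Theorem 2

Set $\mathsf L_N=0$ outside the box $(\Phi-\phi^N)/r_N$. This box eventually contains any given bounded set.

Let $Q$ be a unit lattice cube at distance $R\ge1$ from the origin. Divide it into $n^{km}$ equal cubes. On each, intersected with the box, approximate $\mathsf L_N^{1/2}$ by its value at one point. The triangle inequality in $L^2(Q)$ and (A.2) give
$$\mathbf E\Big(\int_Q\mathsf L_N\Big)^{1/2}\le n^{km}e^{-cR}+Cn^{-1/2}\le Ce^{-c'R},$$
where we chose $n=\lceil e^{cR/(2km)}\rceil$. By Jensen's inequality and Lemma A.2, $\mathbf E(\int_{[0,1]^{km}}\mathsf L_N)^{-1}\le C$. The Cauchy–Schwarz inequality now gives
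$$\mathbf E\nu_N(Q)\le\mathbf E\nu_N(Q)^{1/4}\le Ce^{-c'R/2}.$$
Summing over $Q$ proves the moment bound.

The same estimates approximate $\mathsf L_N^{1/2}$ in $L^2((1+|h|^2)dh)$, in mean and uniformly for large $N$, by step functions of finitely many of its values. They pass to $\mathsf L$ by Fatou's lemma. Lemma A.3 therefore gives convergence in distribution in that space. Squaring and normalizing is continuous from its nonzero elements into $W_2$. So $\nu_N$ converges to $\nu=\bigotimes_i\nu_i$, where $\nu_i(dv)\propto\mathsf L_i(v)\,dv$. The value of $\mathbf E\mathcal L_i(\nu_i)$ is given by Lemma A.4(a) below. ∎

### A.4 The Limiting Posterior

Define the Bayes losses of averaged and certainty equivalent control by
$$\mathcal V_i(\nu)=\int\mathcal L_i(\nu-v)\,\nu(dv),\qquad \mathcal V_i^{\rm CE}(\nu)=\inf_{v'}\int D_i(v'-v)\,\nu(dv).$$
Let $\mathcal V$ and $\mathcal V^{\rm CE}$ denote their sums over the marginals. From (3) and (4),
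$$\mathcal V_i(\nu)=\tfrac12\iint D_i(v-v')\,d\nu\,d\nu\quad(\beta>1),\qquad \mathcal V_i(\nu)=\int\lambda_i(F_\nu(v))\,dv\quad(\beta=1).$$
The function $\lambda_i$ is Lipschitz. Hence these functionals are translation invariant, continuous in $W_2$, and zero on point masses.

Write $\mathsf L^h=\mathsf L(h+\cdot)/\mathsf L(h)$. For every measurable $\Upsilon\ge0$,
$$\mathbf E[\mathsf L(h)\Upsilon(\mathsf L^h)]=\mathbf E\Upsilon(\mathsf L). \tag{A.4}$$
For bounded continuous functions of finitely many coordinates, apply Lemma A.3 to fixed probes at the base points $\phi^\star$ and $\phi^\star+r_Nh$. Lemma A.2 supplies uniform integrability. The general case follows by a monotone class argument.

Since $1/\int\mathsf L=\mathsf L^h(-h)/\int\mathsf L^h$, integrating (A.4) over $h$ gives
$$\mathbf E\int\Upsilon(\mathsf L^h)\,\nu(dh)=\mathbf E\Upsilon(\mathsf L). \tag{A.5}$$
Both identities also hold for each factor $\mathsf L_i$. In particular, $\mathbf E[\chi\mathcal L_i(\nu_i)]=\mathbf E[\chi\mathcal V_i(\nu_i)]$ for every translation invariant functional $\chi(\nu)\ge0$.

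**Lemma A.4.**

*(a) $\mathbf E\mathcal L_i(\nu_i)=\mathbf E\mathcal V_i(\nu_i)=w_i/s_i$.*

*(b) If $\beta<2$ and $w_i>0$, then $\mathbf E\mathcal V_i^{\rm CE}(\nu_i)=w_i^{\rm CE}/s_i$ for a constant $w_i^{\rm CE}>w_i$.*

*(c) If $\beta<2$, then $\mathbf P(\mathcal V_i(\nu_i)<\eta)>0$ for every $\eta>0$.*

*Proof.* Rescaling $v$ by $s_i^{\alpha}$ shows that all three expectations are proportional to $1/s_i$. They are finite by the moment bound of Section A.3.

(a) In the critical case, $\nu_i=\mathcal N(\mathsf F_i^{-1}S_i,\mathsf F_i^{-1})$ and $\mathcal V_i(\nu_i)=\frac12\operatorname{tr}(\mathcal H_i\mathsf F_i^{-1})$.

For a cusp, $\mathcal L_i(\nu_i)=\frac12\mathcal H_i\iint\mathsf R\,d\nu_i\,d\nu_i$. By scaling, the mean of the double integral is $\Lambda/\mathsf F_i$ for some constant $\Lambda$. Put
$$J_R(f)=\mathbf E\log\int_{-R}^R\exp\big(\sqrt f\,\mathsf B(v)-\tfrac f2|v|^\beta\big)\,dv .$$
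Let $\langle\cdot\rangle$ denote the average over independent $v,v'$ drawn from the normalized integrand. Gaussian integration by parts gives $\mathbf E\langle\mathsf B(v)\rangle=\sqrt f\,\mathbf E\langle\mathsf R(v,v)-\mathsf R(v,v')\rangle$. Hence
$$J_R'(f)=-\tfrac12\mathbf E\langle\mathsf R(v,v')\rangle .$$
We have $0\le\langle\mathsf R(v,v')\rangle\le\langle|v|^\beta\rangle$, and the last quantity is nondecreasing in $R$. Integrating over $f$ and using dominated convergence gives $J_\infty(f)-J_\infty(1)=-\frac\Lambda2\log f$. Here $J_\infty$ is finite by the estimates of Section A.3. By self-similarity, the same difference equals $-\alpha\log f$. Thus $\Lambda=2\alpha$, as required.

For a jump, apply (A.5) to $\Upsilon=\lambda(F_{\nu_i}(0))\int\mathsf L_i$, with any measurable $\lambda\ge0$. The integrals of $\mathsf L_i$ over the two half-lines are distributed as $\Sigma_\pm/s_i$. So
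$$\mathbf E\int\lambda(F_{\nu_i}(v))\,dv=\frac1{s_i}\mathbf E\Big[(\Sigma_++\Sigma_-)\,\lambda\Big(\frac{\Sigma_-}{\Sigma_++\Sigma_-}\Big)\Big]. \tag{A.6}$$
Take $\lambda=\lambda_i$.

(b) It suffices to show that $\mathcal V_i^{\rm CE}(\nu)>\mathcal V_i(\nu)$ whenever $\nu$ has a positive density and a finite second moment.

For a cusp, the difference is $\min_{v'}\mathcal L_i(\nu-v')$, and the minimum is attained by coercivity. The formula $|v|^\beta=c_\beta\int(1-\cos v\xi)|\xi|^{-1-\beta}d\xi$ gives
$$\mathcal L_i(\nu)=\tfrac14c_\beta\mathcal H_i\int|1-\hat\nu(\xi)|^2|\xi|^{-1-\beta}\,d\xi ,$$
where $\hat\nu$ is the characteristic function. This is positive unless $\nu=\delta_0$.

For a jump, choosing $v'$ where the two terms below cross gives
$$\mathcal V_i^{\rm CE}(\nu)=\int\min\{F_\nu\lambda_i^+(0),\,(1-F_\nu)\lambda_i^-(1)\}\,dv .$$
Since $w_i>0$, we have $u_{t,0}\ne u_{t,1}$ for some $t$ and an open set of $y$. There, for $0<F<1$, neither of these inputs is a stationary point of $Fq_t^++(1-F)q_t^-$. The integrand therefore strictly exceeds $\lambda_i(F_\nu)$.

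(c) For a cusp, let $\zeta(v)=-\mathsf R(v,1)-\mathsf R(v,-1)$. Then $\zeta(v)+1$ is the correlation of two unit increments of $\mathsf B$ at lag $v$. So $\zeta(0)=0$, $\zeta<0$ elsewhere, and $\zeta\to-1$ at infinity. As $n\to\infty$, the posterior formed from $\mathsf B+n\zeta$ tends almost surely to $\delta_0$ in $W_2$. By the Cameron–Martin theorem, the laws of $\mathsf B+n\zeta$ and $\mathsf B$ are equivalent, which proves the claim.

For a jump, with positive probability the first Poisson point on each side is at distance in $[\epsilon/2,\epsilon]$ and has a mark below $-n$. The subsequent gaps and marks are independent of this event. As $n\to\infty$, the posterior on this event concentrates on $[-\epsilon,\epsilon]$ in $W_2$. Take $\epsilon$ small. ∎

## Appendix B. Results for Singular Nonlinear Systems

Let $\mathrm{Adv}_t^\phi=Q_t^\phi-V_t^\phi$. The Bellman recursion and Assumption 2 give
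$$\mathcal E(\pi,\phi)=\sum_t\mathbf E_\pi^\phi\,\mathrm{Adv}_t^\phi(X_t,U_t),\qquad \tfrac\mu2|u-\pi_t^\phi(x)|^2\le\mathrm{Adv}_t^\phi(x,u)\le C|u-\pi_t^\phi(x)|^2. \tag{B.1}$$

**Lemma B.1.**

*(a) For $j=0,1,2$, we have $|D^j(\bar V_t^\phi-\bar V_t^{\phi'})(x)|\le C(1+|x|)|\phi-\phi'|$.*

*(b) For every belief $P$,*
$$|\pi_t^P(x)-\pi_t^\phi(x)|\le C\int\big(|g_\varphi(z)-g_\phi(z)|+(1+|x|)|\varphi-\phi|\big)\,P(d\varphi).$$
*Under $\pi^P$, the density of $X_t$ is at most $C(1+|x|)^{-d-3}$ for $t\ge2$.*

*(c) If $\phi^N\to\phi^\star$ and $\mathcal E(\pi_N,\phi^N)\to0$, the densities of $X_t$ under $(\pi_N,\phi^N)$ converge uniformly to $p_t$ for $t\ge2$.*

*(d) The criterion $\mathcal C(\pi)$ is bounded and is continuous in $\phi$ at $\phi^\star$, uniformly over $\pi\in\Pi_{\exp}$.*

*Proof.* (a) The zero input shows that $V_t^\phi(x)\le C(1+|x|^2)$. Strong convexity and $q_t\ge0$ then give $|\pi_t^\phi(x)|\le C(1+|x|)$. Also $|\nabla\bar V_{t+1}|^2\le2L\bar V_{t+1}$, because $\bar V_{t+1}$ is nonnegative with bounded Hessian.

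Argue backwards in $t$. Using the optimal input for each parameter in the problem for the other gives
$$|V_t^\phi(x)-V_t^{\phi'}(x)|\le C(1+|x|)\big(|\phi-\phi'|+|g_\phi(z)-g_{\phi'}(z)|\big).$$
Convolve with the $j$th derivative of the noise density and apply the $L^1$ bound of Lemma A.1(a).

(b) By (a), the right side bounds the gradient of $\int Q_t^\varphi(x,\cdot)\,dP$ at $\pi_t^\phi(x)$. Strong convexity gives the first claim. The policy thus has linear growth, so every moment of the state is bounded uniformly in $P$. The Gaussian density with mean $x'$ is at most $C(1+|x'|)^{d+3}(1+|x|)^{-d-3}$ at $x$, which gives the second claim.

(c) By (B.1), the relative entropy of the state trajectory under $(\pi_N,\phi^N)$ with respect to that under $(\pi^{\phi^N},\phi^N)$ is at most $C\mathcal E(\pi_N,\phi^N)$. The relative entropy between the optimal closed loops at $\phi^\star$ and $\phi^N$ is at most $C\ell(|\phi^N-\phi^\star|)$, by (b) and Lemma A.1(a). Pinsker's inequality gives $L^1$ convergence of the densities. Since they are uniformly Lipschitz, the convergence is uniform.

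(d) For a fixed exploration policy, the relative entropy between episodes under $\phi$ and $\phi'$ is at most $C\ell(|\phi-\phi'|)$. As in (c), the exposures are therefore equicontinuous in $\phi$. By (a), the maps $\mathsf u_t^\phi$ and $\Gamma_t^\phi$ are jointly continuous in $(\phi,x,a)$, and $\Gamma_t^\phi$ is bounded. Likewise $q_t^\pm(x,u_{t,F}(x))$ is continuous and bounded. By (b), (c) and dominated convergence, the weights $w_i$ are bounded and continuous at $\phi^\star$. ∎

**Proof of Lemma 1.** Put $\delta(z)=\int|\Delta_h(z)|\,\nu_N(dh)$ and $e_t=\pi_t^{P_N}-\pi_t^{\phi^N}$. Lemma B.1(b) gives
$$|e_t(x)|\le C\delta(z)+C(1+|x|)\,r_N\int|h|\,d\nu_N. \tag{B.2}$$
Together with (B.1), Lemma A.1(a) and (A.1), this proves the first claim.

Now let $\nu_N\to\nu$. By Lemma B.1, the state densities $p_t^N$ converge uniformly to $p_t$ under a common envelope. The step $t=1$ and the last term of (B.2) contribute $o(1)$ to $N\mathcal E$. The states with $|x|>R$ contribute $O(1/R)+o(1)$.

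*Critical singularities and cusps.* Put $\bar\Delta=\int\Delta_h\,d\nu_N$ and $\delta'=\int_{|h|>R}|\Delta_h|\,d\nu_N$. Minkowski's inequality and (A.1) give $N\int\delta'^2p_t^N=O(R^{-2})$.

Call $x$ *good* if $|x|\le R$, $\sup_{|h|\le R}|\Delta_h(z)|\le\eta$ and $\delta'(z)\le\eta$. The other states contribute $O(1/R)+o(1)$ to $N\int\delta^2p_t^N$. For the second condition this follows from Lemma A.1(b). Where only the third condition fails, we have $\delta\le2\delta'$.

At a good state, $|e_t|\le C\eta+O(r_N)$. Linearize the equation $\int\nabla_uQ_t^\varphi(x,\pi_t^{P_N}(x))\,dP_N=0$ in $(u,a)$, using Lemma B.1(a) to replace $q_t^\varphi$ by $q_t^{\phi^N}$. The linear term is $\nabla_u^2q_t\,(e_t-K_t\bar\Delta)$. Use continuity of the second derivatives for $|h|\le R$ and their boundedness for $|h|>R$. This gives
$$|e_t-K_t\bar\Delta|\le\big(o_\eta(1)+O(R^{-2})\big)\delta+C\delta'+O(r_N),$$
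where $o_\eta(1)\to0$ as $\eta\to0$ for fixed $R$. Also $\mathrm{Adv}_t=\frac12(1+o_\eta(1))\|e_t\|^2_{\nabla_u^2q_t}$.

Let $N\to\infty$, then $\eta\to0$, then $R\to\infty$. We obtain
$$N\mathcal E=\frac N2\int\|\bar\Delta\|_{A_N}^2+o(1),\qquad A_N(z)=\sum_{t=2}^T\int\Gamma_t^{\phi^N}(x,g_{\phi^N}(z))\,p_t^N(x)\,dy .$$
The functions $A_N$ satisfy the hypothesis of Lemma A.1(c) with $A_i=\bar\Gamma_i$. Finally, for any quadratic seminorm,
$$\|\bar\Delta\|^2=\int\|\Delta_h\|^2d\nu_N-\frac12\iint\|\Delta_h-\Delta_{h'}\|^2\,d\nu_N\,d\nu_N .$$
Lemma A.1(c), the quadratic bound in (A.1) and convergence in $W_2$ give the limit (3).

*Jumps.* Here $r_N=1/N$ and
$$\delta(z)\le C\sum_i\nu_N(|h_i|\ge N|z-\phi_i^N|)+O(1/N).$$
By Chebyshev's inequality, the states outside the windows $z=\phi_i^N+v/N$, $|v|\le R$, contribute $O(R^{-3})+o(1)$ to $N\mathcal E$.

Inside a window, put $F=F_{\nu_i}(v)$. For almost every $v$, the law of $g_\varphi(z)$ under $P_N$ tends to $F\delta_{a_i(1)}+(1-F)\delta_{a_i(-1)}$. By strong convexity the input tends to $u_{t,F}$, so the advantage tends to $q_t^{\operatorname{sign}v}(x,u_{t,F})$. Dominated convergence, followed by $R\to\infty$, gives (4). ∎

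**Lemma B.2.** *Fix finitely many points $h^j$ and put $\phi^{N,j}=\phi^\star+r_Nh^j$. Let probability vectors $\nu_N$ on these points converge to a vector $\nu$ with positive entries. For any state feedbacks $\pi_N$,*
$$\liminf_N\,N\sum_j\nu_N(j)\,\mathcal E(\pi_N,\phi^{N,j})\ge\mathcal V(\nu).$$
*If $\beta<2$, all $w_i>0$ and $\pi_N=\pi^{\hat\phi_N}$, the same holds with $\mathcal V^{\rm CE}$.*

*Proof.* We may pass to a subsequence on which the left side converges and is finite. Let $P_N$ put mass $\nu_N(j)$ on $\phi^{N,j}$. By Lemma B.1(c), the state densities under both $(\pi_N,\phi^{N,j})$ and $(\pi^{P_N},\phi^{N,j})$ equal $(1+o(1))p_t$ on $|x|\le R$.

At every state, $\pi^{P_N}$ minimizes $\sum_j\nu_N(j)\mathrm{Adv}_t^{\phi^{N,j}}$. By (B.1) and the tail estimates in the preceding proof, the limit is at least
$$\lim_NN\sum_j\nu_N(j)\,\mathcal E(\pi^{P_N},\phi^{N,j})-O(1/R)=\mathcal V(\nu)-O(1/R).$$
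The equality is Lemma 1. Let $R\to\infty$.

For the second claim, assume also that $\hat\phi_N\to\phi'$. By (B.1) and Fatou's lemma, $\pi_t^{\phi'}=\pi_t^{\phi^\star}$ almost everywhere for $t\ge2$.

Suppose $\phi_i'\ne\phi_i^\star$. The maps $\mathsf u_t$ are $C^1$ in $(x,a)$, so $\pi_t^{\phi'}$ is locally Lipschitz near $\{z=\phi_i^\star\}$. But $w_i>0$ implies that, for some $t$ and $y$, the function $\pi_t^{\phi^\star}(\phi_i^\star+v,y)$ either jumps at $v=0$ or has a nonzero leading increment $K_t\psi_i^0(v)$. Both policies are continuous off their singular sets, so this is a contradiction. Hence $\phi'=\phi^\star$.

Let $r'=|\hat\phi_N-\phi^{N,1}|$. If $r'/r_N\to\infty$ along a subsequence, Lemma 1 at scale $r'$ gives $N\mathcal E(\pi_N,\phi^{N,1})\ge cN\ell(r')\to\infty$. So $(\hat\phi_N-\phi^\star)/r_N$ is bounded. Apply Lemma 1 to point masses along a convergent subsequence. ∎

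## Appendix C. Proof of the Main Result

**Upper bounds in (a) and (b).** Suppose deterministic policies $\pi_N$ are played for $N-o(N)$ episodes. Along any subsequence on which their exposures converge, Theorem 2 and Lemma 1 give convergence in distribution and uniform integrability of $N\mathcal E$. It follows that
$$N\,\mathbf E\,\mathcal E(\pi^P,\phi^N)-\mathcal C(\pi)\to0$$
uniformly over the exploration policy $\pi$.

The moment bound of Theorem 2 shows that $\hat\phi^-\to\phi^\star$ in probability. By Lemma B.1(d), $\mathbf E\,\mathcal C(\pi_{\exp})\to\mathcal C^\star$. Conditioning on the first stage proves the limit in (a). If $\beta=2$, then $\mathcal L(\nu)$ depends only on the mean of $\nu$. Replacing $P$ by a point mass at its mean therefore gives the same limit.

**A Bayes bound.** Fix a learner with $\mathcal R<\infty$, and take $\phi^N=\phi^\star$. By diagonalization there is a single subsequence along which, for every $R$, the supremum in the definition of $\mathcal R$ has limit superior at most $\mathcal R$. Suppose that along it $\mathsf L_N$ converges in finite-dimensional distributions to a positive process $\mathsf L$.

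For a finitely supported prior $\zeta$, the scaled Bayes risk equals
$$\mathbf E^{\phi^\star}\sum_j\zeta_j\,\mathsf L_N(h^j)\,N\mathcal E(\hat\pi,\phi^{N,j}).$$
Bound the sum below by its infimum over policies. Skorokhod's representation, Lemma B.2 and Fatou's lemma give
$$\mathcal R\ge\mathbf E\Big[\Big(\int\mathsf L\,d\zeta\Big)\,\mathcal V(\nu^\zeta)\Big],\qquad \nu^\zeta\propto\mathsf L\,\zeta. \tag{C.1}$$
Our limit processes are locally Riemann integrable. Discretization, truncation and Fatou's lemma therefore extend (C.1) to the uniform and Gaussian priors used below. Under the hypotheses of (d), the same bound holds with $\mathcal V^{\rm CE}$.

**Lower bound in (b).** Let $\mathcal S$ be the closure of the set of exposure vectors of $\Pi_{\exp}$. It is compact and convex, so it contains $s^N$. Pass to a subsequence on which $(S^N,s^N)$ in (A.3) converges in law to $(S,s)$. Then
$$\mathsf L(h)=\exp\big(h^\top S-\tfrac12h^\top\mathsf F(s)h\big),$$
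and $\mathbf E\mathsf L(h)=1$ by Lemma A.2.

For $\zeta=\mathcal N(0,\tau I)$, the posterior has covariance $(\mathsf F(s)+I/\tau)^{-1}$, whatever the joint law of $(S,s)$. With $\mathcal H=\operatorname{diag}(\mathcal H_i)$, (C.1) gives
$$\mathcal R\ge\min_{s\in\mathcal S}\tfrac12\operatorname{tr}\big(\mathcal H(\mathsf F(s)+I/\tau)^{-1}\big).$$
Since $\mathsf F(s)\succeq cI$ on $\mathcal S$, the right side tends to $\mathcal C^\star$ as $\tau\to\infty$.

**Lower bounds in (a) and (d).** By (b), we may assume $\beta<2$. After the $N$ episodes, append probes that raise each coordinate of $s^N$ to $\bar\rho_i+O(1/N)$. Their number is $O(N)$ and depends only on $\phi^\star$ and the policies played. The learner ignores them. By Lemma A.3, (C.1) holds for the process $\mathsf L$ with $s=\bar\rho$.

We now use the Hunt–Stein averaging argument. Let $\zeta$ be uniform on $B=[-R,R]^{km}$, and write $\nu|_B$ for $\nu$ conditioned on $B$. By (A.4), the right side of (C.1) equals
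$$\frac1{|B|}\int_B\mathbf E\,\mathcal V(\nu|_{B-h})\,dh .$$
Write $h=Rv$ with $v\in(-1,1)^{km}$. As $R\to\infty$, the sets $B-Rv$ increase to the whole space. Fatou's lemma and Lemma A.4(a) give $\mathcal R\ge\mathbf E\mathcal V(\nu)=\underline{\mathcal C}$. The same argument with $\mathcal V^{\rm CE}$ and Lemma A.4(b) proves (d).

**Proof of (c).** Without a trade-off, (a) gives $\mathcal R\ge\mathcal C^\star$. Otherwise, let $\rho^*\in\mathcal S$ attain $\mathcal C^\star$. Some index $j$ has $w_j>0$ and $\rho_j^*<\bar\rho_j$. Choose policies $\pi_N$ whose exposures tend to $\rho^*$, and a policy $\pi'$ with $\rho_j^{\pi'}>\rho_j^*$. Define $\eta>0$ by
$$2\eta=\frac{w_j}{\rho_j^*}-\frac{2w_j}{\rho_j^*+\rho_j^{\pi'}} .$$

The following learner is tuned to $\phi^\star$, and its guarantee holds along every sequence $\phi^N\to\phi^\star$. It plays $\pi_N$ for $\lfloor N/2\rfloor$ episodes, obtains a posterior with local version $\nu_N^0$, and computes
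$$\chi=\Big(1-\eta^{-1}\sum_{i\ne j}\mathcal V_i(\nu_{N,i}^0)\Big)_+ .$$
By translation invariance, this does not require the true parameter. It then does one of two things.

- With probability $1-\chi$, it continues with $\pi_N$ and returns the averaged policy of the final posterior.
- With probability $\chi$, it switches to $\pi'$. It returns the averaged policy of a product belief, made of the halftime marginals for $i\ne j$ and the final marginal for $j$.

Generate the first half and the two possible second halves independently. The proof of Theorem 2 gives joint convergence of the halftime posterior and the two final posteriors to $(\nu^0,\nu^1,\nu^2)$. In the limit, different singularities are independent, so $\chi$ is independent of $\nu_j^1$ and $\nu_j^2$. By Lemma 1, uniform integrability and $\mathcal L_i\ge0$,
$$\begin{aligned}
\lim_NN\,\mathbf E\,\mathcal E(\hat\pi,\phi^N)
&=\mathbf E\Big[(1-\chi)\mathcal L(\nu^1)+\chi\mathcal L_j(\nu_j^2)+\chi\sum_{i\ne j}\mathcal L_i(\nu_i^0)\Big]\\
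&\le\mathcal C^\star-2\eta\,\mathbf E\chi+\mathbf E\Big[\chi\sum_{i\ne j}\mathcal V_i(\nu_i^0)\Big]\\
&\le\mathcal C^\star-\eta\,\mathbf E\chi .
\end{aligned}$$
The first inequality uses Lemma A.4(a) and (A.5), and the second uses the definition of $\chi$. Lemma A.4(c) and independence give $\mathbf E\chi>0$. Hence $\mathcal R<\mathcal C^\star$. ∎
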